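\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Global Convergence of Sparse Quasi-Newton Methods via Rescaling and Max-Det Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the Hessian is sparse, the quadratic cost of a BFGS iteration can be avoided by keeping only the entries of the update that lie in the sparsity pattern and taking their maximum determinant completion. This is Yamashita's MCQN method. Its global convergence has been established only in dimension two, and it has remained open whether the global guarantees of BFGS survive the completion. We show that they do not. In dimension five, MCQN with exact line search can converge to a nonstationary point, both for a twice continuously differentiable convex function and for a strongly convex function with Lipschitz gradient. We then multiply the completed matrix by one explicit scalar. The resulting method converges on every twice continuously differentiable strongly convex function with the given pattern, from any starting point and with any Wolfe line search. If the Hessian is Lipschitz and the line search is exact or tries the unit step first, the relative error after $k$ iterations is at most $(O(K)/k)^k$, with $K=n\log(2\kappa)+n^2D^2$. Here $n$ is the dimension, $\kappa$ the condition number and $D^2$ the scaled initial suboptimality. On chordal patterns with bounded cliques, each iteration takes $O(n)$ time and memory.
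\end{abstract}

\section{Introduction}

Consider minimizing a smooth convex function $f:\R^n\to\R$ using only its values and gradients. In learning problems such as MAP inference in Markov random fields and graph-regularized regression, each variable interacts with few others. The Hessian of $f$ then vanishes outside a known \emph{sparsity pattern} $F$.

A quasi-Newton method maintains a matrix $H_k\succ0$ and takes the steps
\[
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\qquad g_k=\nabla f(x_k).
\]
Write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\rho_k=s_k^Ty_k$. The BFGS method replaces $H_k$ by
\begin{equation}
\hat H_k=\Big(I-\frac{s_ky_k^T}{\rho_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{\rho_k}\Big)+\frac{s_ks_k^T}{\rho_k}.\label{eq:bfgs}
\end{equation}
With a standard line search, it has three guarantees that hold from every starting point.
\begin{enumerate}
\item[(G1)] If $f$ is convex and $C^2$ with bounded level sets, then $f(x_k)\to\min f$~\cite{powell}.
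\item[(G2)] If $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, then the convergence is linear, with constants that depend on $f$ only through $n,\mu,L$~\cite{byrd,jin1,jin2}.
\item[(G3)] If the Hessian is also Lipschitz, then the error after $k$ steps is at most $(\mathrm{const}/k)^k$, with an explicit constant~\cite{jin1,jin2}.
\end{enumerate}
However, $\hat H_k$ and its inverse are dense, so each iteration costs $O(n^2)$ time and memory however sparse $F$ is.

\subsection{BFGS, sparsity, and matrix completion}

Yamashita~\cite{yamashita} proposed to evaluate (\ref{eq:bfgs}) only on $F$, and to fill in the other entries by maximum determinant matrix completion:
\begin{equation}
\bar H_k=\arg\max\{\det X:\ X\succ0,\ X_{i,j}=(\hat H_k)_{i,j}\text{ for all }(i,j)\in F\}.\label{eq:mdmc}
\end{equation}
The solution is the unique feasible matrix whose inverse vanishes outside $F$~\cite{grone}. The choice $H_{k+1}=\bar H_k$ defines the \emph{matrix completion quasi-Newton} method (MCQN). Its Hessian estimate is both sparse and positive definite, and has a closed form when $F$ is chordal.

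MCQN is known to converge superlinearly, with no explicit rate, when $x_0$ and $H_0$ are sufficiently close to the minimizer and its inverse Hessian~\cite{yamashita,dai14}. Dai and Yamashita~\cite{dai11} proved global convergence for uniformly convex functions of two variables. To our knowledge, none of (G1)--(G3) has been proved or disproved in general. The difficulty is that the analysis of BFGS relies on a lower bound for $\det H_k^{-1}$, while (\ref{eq:mdmc}) makes this determinant as small as possible.

\subsection{Main results}

We prove one negative and one positive result. In Section~\ref{sec:neg}, we show that (G1) and (G2) are false for MCQN, already for $n=5$ and exact line search. Even among $C^\infty$ strongly convex functions, its iteration count has no bound in terms of $n,\mu,L,H_0$ and the relative accuracy.

In Section~\ref{sec:alg}, we introduce \emph{rescaled MCQN},
\begin{equation}
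H_{k+1}=\frac{n}{n-1+h_k}\,\bar H_k,\qquad h_k=\frac{y_k^TH_ky_k}{\rho_k}.\label{eq:new}
\end{equation}
The scalar $h_k$ is already needed for (\ref{eq:bfgs}), so the change costs essentially nothing and requires no knowledge of $f$. We prove that this method converges globally on $C^2$ strongly convex functions, in every dimension and for every pattern. If the Hessian is $M$-Lipschitz, then
\begin{equation}
\Delta_k\le\Big(\frac{CK}{k}\Big)^k\Delta_0,\qquad K=n\log(2\kappa)+n^2\,\frac{M^2\Delta_0}{\mu^3},\label{eq:rate}
\end{equation}
where $\Delta_k=f(x_k)-\min f$, $\kappa=L/\mu$, $H_0=I/L$, and $C$ depends only on the line search. Alternating its steps with gradient steps gives one sparse method with all of (G1)--(G3).

The same analysis gives the original MCQN an explicit superlinear rate on every strongly convex quadratic, and on an explicit neighborhood of the minimizer in general. We do not decide whether the original method converges on each individual function that is both $C^2$ and strongly convex.

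\subsection{Related Work}

\textbf{Sparse quasi-Newton updates.} Toint's sparse least-change update~\cite{toint79} is asymptotically superlinear, but does not preserve positive definiteness. Fletcher's update~\cite{fletcher} preserves it at the cost of a nonlinear subproblem. Partitioned BFGS converges globally~\cite{toint86}, but needs a decomposition of $f$ into convex terms and the gradient of each term. A sparse Hessian can also be estimated from additional gradient evaluations~\cite{coleman}. The update (\ref{eq:new}) uses only the gradients at the iterates.

\textbf{Explicit superlinear rates.} Rodomanov and Nesterov~\cite{rn} proved a local rate for dense BFGS whose superlinear phase begins after $O(n\log\kappa)$ steps. The first term of $K$ matches this figure. Global rates for dense updates appear in~\cite{jin1,jin2,rodomanov,wang}. The limited-memory method of~\cite{gao} has a local rate and uses Hessian information. The closest global result is that of Jiang and Mokhtari~\cite{jiang}, whose proximal extragradient method learns a structured Hessian estimate online. Its superlinear phase is guaranteed only after order $n\kappa^2$ steps in the worst case. Our bound is logarithmic in $\kappa$, though it has a factor $n^2$ on the initial suboptimality.

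\textbf{Potentials and scaling.} The function $\tr X-\log\det X$ was brought to quasi-Newton analysis by Byrd and Nocedal~\cite{byrd}, and its decrease under completion underlies~\cite{yamashita}. Our potential is the logarithm of Kaporin's condition number~\cite{kaporin}, applied to a matrix padded with an identity block. The factor in (\ref{eq:new}) is a damped form of the self-scaling factor $1/h_k$ of Oren and Luenberger~\cite{oren}, applied after the update.

\textbf{Counterexamples.} Dai~\cite{dai02} and Mascarenhas~\cite{masc} showed that dense BFGS can fail on nonconvex functions. Like them, we prescribe a self-similar sequence of iterates and then fit a function to it.

\subsection*{Notations}

A pattern $F$ is a symmetric set of index pairs that contains the diagonal, and $\Sy_F^n$ is the space of symmetric matrices that vanish outside $F$. We assume $n\ge2$. Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_H^2=v^THv$. In Section~\ref{sec:alg} and Appendix~\ref{app:pos}, the letters $C$ and $c$ denote positive constants that depend only on the line search parameters. We assume $g_k\ne0$ for all $k$, since otherwise the method stops at a minimizer.

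\section{Failure of global convergence for MCQN}\label{sec:neg}

We first fix the line searches and the function class.

\begin{defn}
Let $0<c_1<1/2$ and $c_1<c_2<1$. A line search is \textbf{exact} if $\alpha_k$ minimizes $f(x_k+\alpha d_k)$. It is \textbf{Wolfe} if
\[
f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k.
\]
A Wolfe search is \textbf{unit-first} if it returns $\alpha_k=1$ whenever that step satisfies the first inequality and $|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|$.
\end{defn}

Each of these gives $\rho_k>0$, and hence $\hat H_k\succ0$.

\begin{assume}\label{ass}
The function $f$ is $C^2$, with $\nabla^2f(x)\in\Sy_F^n$ and $0\prec\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.
\end{assume}

\begin{thm}\label{thm:neg}
Let $F$ be block diagonal with blocks of sizes $2,2,1$, and let $q\ge2$ be an integer. There are a strictly convex function $f\in C^{q-1}(\R^5)$ and a point $x_0$ such that:
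\begin{enumerate}
\item $f$ has bounded level sets and is a sum of functions of the individual blocks. If $q=2$, it is strongly convex with Lipschitz gradient.
\item MCQN with $H_0=I$ and exact line search converges from $x_0$ to a point where $\nabla f\ne0$.
\item Every step satisfies the Wolfe conditions for all $c_1\le10^{-3}/q$ and all $c_2$.
\end{enumerate}
\end{thm}
\begin{proof}
The construction is given in Appendix~\ref{app:neg}.
\end{proof}

The case $q=3$ refutes (G1), and the case $q=2$ refutes (G2). Both cover the customary value $c_1=10^{-4}$. In the example, the first four coordinates spiral into their optimal values, while the completion makes their block of $H_k$ grow exponentially. The step sizes $\alpha_k$ are then summable, and the fifth coordinate stalls.

\begin{cor}\label{cor:smooth}
There are $\mu,L,\beta>0$ such that, for every $k$, some $f\in C^\infty(\R^5)$ satisfying Assumption~\ref{ass} and some $x_0$ give $\Delta_k\ge\beta\Delta_0>0$ under MCQN with $H_0=I$ and exact line search.
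\end{cor}
\begin{proof}
Convolve the function for $q=2$ with an even smooth mollifier. This preserves $\mu$, $L$ and the block structure. As the width tends to zero, the function and its gradient converge uniformly. The exact step is the root of a function with slope at least $\mu\|d_j\|^2$, so by induction the first $k$ iterates and matrices converge to those of Theorem~\ref{thm:neg}. Take $\beta$ to be half of $\lim_j\Delta_j/\Delta_0$ for the run in that theorem.
\end{proof}

\section{Proposed Algorithm}\label{sec:alg}

We analyze the family of updates
\begin{equation}
H_{k+1}=\sigma_k\bar H_k,\qquad\sigma_k=\frac{N}{N-1+h_k},\qquad 2\le N\le\infty.\label{eq:family}
\end{equation}
The proposed method (\ref{eq:new}) has $N=n$, and the original MCQN has $N=\infty$. Formulas at $N=\infty$ are understood as limits. The analysis rests on three observations.

\textbf{1. Rescaling admits a potential that is insensitive to changes in the Hessian.} A relative change $\varepsilon$ in the Hessian can multiply the usual potential by $1+\varepsilon$. For finite $N$, there is a potential that decreases at each update, and that such a change increases by only $O((N+n)\varepsilon)$.

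\textbf{2. The completion pays for its own distortion.} The matrix $\bar H_k$ can be much larger than $\hat H_k$ in some direction only if its determinant is much larger. That gain in determinant is part of the decrease in the potential.

\textbf{3. Progress should be measured by $g_k^TH_kg_k$.} This quantity contracts whenever the potential decreases little. We therefore need no bound on the angle between $d_k$ and $-g_k$.

\subsection{An exact potential identity}

Under Assumption~\ref{ass}, the matrix $G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt$ lies in $\Sy_F^n$ and satisfies $G_ks_k=y_k$. Define
\[
\Phi(H;G)=(N+n)\log\frac{N+\tr GH}{N+n}-\log\det GH,
\]
which equals $\tr GH-n-\log\det GH$ at $N=\infty$. Also define
\[
b_k=\frac{s_k^TH_k^{-1}s_k}{\rho_k},\qquad\delta_k=\log\frac{\det\bar H_k}{\det\hat H_k},\qquad\chi_N(h)=N\log\Big(1+\frac{h-1}{N}\Big)-\log h,
\]
and the \emph{loss}
\begin{equation}
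\ell_k=\chi_N(h_k)+\log(b_kh_k)+\delta_k.\label{eq:loss}
\end{equation}
All three terms are nonnegative. Indeed, $b_kh_k\ge1$ by Cauchy--Schwarz, and $\delta_k\ge0$ because $\hat H_k$ is feasible in (\ref{eq:mdmc}). Moreover, $\chi_N$ is nondecreasing in $N$, and $\chi_2(h)=2\log\cosh(\frac12\log h)\ge0$. Inverting the last formula gives
\begin{equation}
|\log h|=\chi_2(h)+2\log\Big(1+\sqrt{1-e^{-\chi_2(h)}}\Big)\le\chi_2(h)+2\sqrt{\chi_2(h)}.\label{eq:chi}
\end{equation}

\begin{lem}\label{lem:identity}
For any step with $s_k\ne0$, we have $\Phi(H_{k+1};G_k)=\Phi(H_k;G_k)-\ell_k$.
\end{lem}
\begin{proof}
Drop the index $k$. From (\ref{eq:bfgs}) and $Gs=y$ we obtain the standard identities
\[
\tr G\hat H=\tr GH+1-h,\qquad\det\hat H=b\det H.
\]
Since $G\in\Sy_F^n$, we have $\tr G\bar H=\tr G\hat H$. The choice of $\sigma$ means that $N=\sigma(N-1+h)$, so
\[
N+\tr(G\,\sigma\bar H)=\sigma(N+\tr GH).
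\]
The potential therefore changes by $(N+n)\log\sigma-n\log\sigma-\delta-\log b=-\ell$. Taking the limit covers $N=\infty$.
\end{proof}

\subsection{Progress in one step}

Put $\gamma_k=g_k^TH_kg_k$ and $\omega_k=-\rho_k/(g_k^Ts_k)$. An exact line search gives $\omega_k=1$.

\begin{lem}\label{lem:step}
If $d_k=-H_kg_k$, then
\begin{equation}
\gamma_{k+1}\le\gamma_k\,\big(\ell_k+(\omega_k-1)^2\big)\exp\big(2\ell_k+4\sqrt{\ell_k}\big).\label{eq:step}
\end{equation}
For any other descent direction, the same bound holds with $4+(\omega_k-1)^2$ in place of $\ell_k+(\omega_k-1)^2$.
\end{lem}
\begin{proof}
Drop the index $k$, and write $g_+=g+y$ and $a=\log(bh)$. We treat the three stages of the update in order.

\emph{BFGS.} Since $s^Tg_+=(1-\omega)s^Tg$, formula (\ref{eq:bfgs}) gives
\[
g_+^T\hat Hg_+=\Big\|g-\frac{s^Tg}{\rho}\,y\Big\|_H^2+(\omega-1)^2\frac{(s^Tg)^2}{\rho}.
\]
If $s=-\alpha Hg$, then $s^Tg=-\alpha\gamma$, $(s^Tg)^2=b\rho\gamma$ and $y^THg=-\rho/\alpha$. The right side is then
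\[
\gamma\big(bh-1+b(\omega-1)^2\big)\le\gamma\big(a+(\omega-1)^2\big)e^{a+|\log h|}.
\]
For a general $s$, Cauchy--Schwarz gives $(s^Tg)^2\le b\rho\gamma$. The right side is then at most
\[
\gamma\big(2+2bh+b(\omega-1)^2\big)\le\gamma\big(4+(\omega-1)^2\big)e^{a+|\log h|}.
\]

\emph{Completion.} Since $\bar H^{-1}\in\Sy_F^n$, we have $\tr\bar H^{-1}\hat H=\tr\bar H^{-1}\bar H=n$. The eigenvalues $\lambda_i$ of $\bar H^{-1}\hat H$ thus satisfy $\sum_i(\lambda_i-1-\log\lambda_i)=\delta$, with nonnegative summands. Let $w=\sqrt{2\delta}$. The function $\lambda-1-\log\lambda$ decreases on $(0,1]$. It is at least $\delta$ at $\lambda=e^{-w-w^2/2}$, because $e^{-w-w^2/2}\ge1-w$. Hence $\bar H\preceq e^{\delta+\sqrt{2\delta}}\hat H$.

\emph{Rescaling.} The inequality $\chi_N(h)\ge0$ reads $\sigma\le h^{-1/N}$, so $\sigma\le e^{|\log h|/2}$.

Write $\chi=\chi_N(h)$. By (\ref{eq:chi}), the exponents from the three stages sum to at most
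\[
a+\tfrac32\chi+\delta+3\sqrt\chi+\sqrt{2\delta}\le2\ell+\sqrt{11\ell}.\qedhere
\]
\end{proof}

\subsection{Superlinear convergence from every starting point}

When the Hessian is $M$-Lipschitz, we write $D^2=M^2\Delta_0/\mu^3$.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold, let $N$ be finite, and let $x_0$ and $H_0\succ0$ be arbitrary.
\begin{enumerate}
\item With any Wolfe line search, $\limsup_k\Delta_k^{1/k}\le\max\{c_2,1-2c_1\}^2<1$.
\item With an exact or unit-first line search, $\Delta_k^{1/k}\to0$.
\item If, in addition, $\nabla^2f$ is $M$-Lipschitz and $H_0=I/L$, then for all $k\ge1$,
\[
\Delta_k\le\Big(\frac{CK}{k}\Big)^k\Delta_0,\qquad K=n\log(2\kappa)+(N+n)^2D^2.
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:orig}
Let Assumption~\ref{ass} hold with an $M$-Lipschitz Hessian, and suppose that $D^2\,n\log(2\kappa)\le c$. Then the original MCQN, with $H_0=I/L$ and an exact or unit-first line search, satisfies
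\[
\Delta_k\le\Big(\frac{Cn\log(2\kappa)}{k}\Big)^k\Delta_0\qquad\text{for all }k\ge1.
\]
In particular, this holds from every $x_0$ when $f$ is quadratic.
\end{thm}
\begin{proof}
Both theorems are proved in Appendix~\ref{app:pos}.
\end{proof}

The classical tridiagonal example~\cite{nesterov} shows that $K$ must grow at least linearly in $n$, even when $M=0$ and $\kappa\le5$.

\begin{prop}
Let $F$ be tridiagonal, let $E$ be the adjacency matrix of the path, and let $f(x)=\frac12x^T(3I-E)x-e_1^Tx$. Start from $x_0=0$ with $H_0$ a multiple of $I$. Then every method in (\ref{eq:family}) has $\Delta_k\ge9^{-k-1}\Delta_0$ for $k<n$.
\end{prop}
\begin{proof}
We claim that $x_k$ is supported on the first $k$ coordinates, and that $H_k$ is the direct sum of a block of order $k+1$ and a multiple of $I$. If this holds at step $k$, then $s_k$ and $y_k$ are supported on the first $k+1$ and $k+2$ coordinates. Completion respects direct sums, so the claim follows by induction.

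The minimizer is $\sum_{i\ge0}3^{-i-1}E^ie_1$, and its entry $k+1$ is at least $3^{-k-1}$. Since $3I-E\succeq I$, we obtain $\Delta_k\ge\frac129^{-k-1}$ and $\Delta_0\le\frac12$.
\end{proof}

\subsection{The full algorithm}

Enlarge $F$ to a chordal pattern, which preserves Assumption~\ref{ass}, and number the variables in a perfect elimination order. Let $J_i$ be the set of later neighbors of $i$, and let $m$ be the size of the largest clique. We store $H_k^{-1}=UZ^{-1}U^T$, where $Z$ is diagonal and $U$ is unit lower triangular with pattern in $F$. Starting from a diagonal $H_0$, one iteration proceeds as follows.
\begin{enumerate}
\item Compute $d_k=-H_kg_k$ by triangular solves, and perform the line search.
\item Compute $H_ky_k$ and $h_k$. Evaluate the entries of $X=\sigma_k\hat H_k$ on $F$ from the stored entries of $H_k$ on $F$.
\item Complete $X$ using the closed form~\cite{yamashita,va}
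\[
U_{J_i,i}=-X_{J_i,J_i}^{-1}X_{J_i,i},\qquad Z_{i,i}=X_{i,i}+X_{i,J_i}U_{J_i,i}.
\]
\end{enumerate}
Apart from the line search, this takes $O(nm^3)$ time and $O(nm)$ memory.

The functions in Theorem~\ref{thm:neg} lie outside Assumption~\ref{ass}. To cover them, we use the classical device of spacer steps~\cite{luenberger}: take $d_k=-g_k$ for even $k$ and $d_k=-H_kg_k$ for odd $k$. We apply (\ref{eq:new}) after \emph{every} step, which is what preserves the superlinear rate.

\begin{cor}\label{cor:all}
With an exact or unit-first line search, the alternating method satisfies (G1). It satisfies (G2) in the form $\Delta_{2k}\le(1-c/\kappa)^k\Delta_0$. Under the hypotheses of part 3 of Theorem~\ref{thm:main}, it satisfies (G3) in the form $\Delta_{2k}\le(CK/k)^k\Delta_0$, with $K$ as in (\ref{eq:rate}).
\end{cor}
\begin{proof}
The proof is at the end of Appendix~\ref{app:pos}.
\end{proof}

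\section{Conclusions}

Max-det completion reduces the cost of a BFGS iteration to $O(n)$ on chordal patterns with bounded cliques, but it destroys both Powell's convergence theorem and the linear rate. A scalar rescaling gives global convergence on $C^2$ strongly convex functions, with an explicit superlinear rate when the Hessian is Lipschitz. Adding gradient steps recovers all three guarantees of the dense method. Two questions remain: whether the unscaled method can fail on a fixed function satisfying Assumption~\ref{ass}, and whether the factor $n^2$ in (\ref{eq:rate}) can be reduced.

\appendix

\section{A convex counterexample in five variables}\label{app:neg}

We take
\begin{equation}
f(u,u',z)=\varphi(u)+\varphi(u')+\tfrac12z^2,\qquad u,u'\in\R^2,\quad z\in\R.\label{eq:f}
\end{equation}
For a block diagonal pattern, the completion deletes the off-diagonal blocks. MCQN therefore preserves states with $u=u'$ and $H=\mathrm{diag}(P,P,\theta)$. We first construct $\varphi$, then solve the limiting recursion for large $P$, and finally show that a true run follows this limit.

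\subsection{Preliminaries}

Let $\tau=1/200$, and extend the following table with period six:
\[
\begin{array}{c|cccccc}
k&0&1&2&3&4&5\\\hline
v_k&(1,0)&(0,1)&(-1,1)&(-1,0)&(\tau-1,-1)&(\tau,-1)\\
a_k&1&1&2-\tau&1&1&\tau
\end{array}
\]
The vectors $v_k$ go once around the origin in angular order, with gaps smaller than $\pi$. They satisfy
\begin{equation}
v_k+v_{k+2}=a_kv_{k+1}.\label{eq:v}
\end{equation}
Set $m_0=1$, $m_{k+1}=2a_km_k$ and $\bar g_k=m_kv_k$. Then
\begin{equation}
\bar g_{k+1}-2\bar g_k=2m_kv_{k+2}=\frac{\bar g_{k+2}}{2a_ka_{k+1}},\label{eq:g}
\end{equation}
and $\bar g_{k+6}=t\bar g_k$ with $t=64\tau(2-\tau)=0.6384$.

Define $r\in(0,1)$ by $r^{6(q-1)}=t$. The vectors $\nu_k=r^{-k(q-1)}\bar g_k$ have period six. Let $w_k$ be the solution of
\[
\nu_k^Tw_k=1,\qquad\nu_{k+1}^Tw_k=r,
\]
and put $u_k=r^kw_k$.

\begin{lem}\label{lem:polygon}
If $j\not\equiv k\pmod6$, then $\nu_j^Tw_k<1$.
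\end{lem}
\begin{proof}
Let $A_j=\nu_j^Tw_k$. By (\ref{eq:g}), $A_{j+1}=\lambda A_j+\lambda_j'A_{j+2}$, where $\lambda=2r^{1-q}>2$ and $\lambda_j'>0$. Since $A_k=1$ and $A_{k+1}=r$, we have $A_{k+2}<0$.

The indices with $A_j>0$ form a cyclic interval, because the $\nu_j$ are in angular order. This interval contains $k$ and ends at $k+1$. If $j<k$ belongs to it, then so does $j+2$, and hence $A_{j+1}>A_j$. Thus $A_j<A_k=1$ for all such $j$. Finally, $A_{k+1}=r<1$.
\end{proof}

\begin{lem}\label{lem:phi}
There is a strictly convex $\varphi\in C^{q-1}(\R^2)$, positively homogeneous of degree $q$, such that $\varphi(u_k)=r^{qk}/q$ and $\nabla\varphi(u_k)=\bar g_k$. Away from the origin, $\varphi$ is positive and $C^\infty$, with positive definite Hessian.
\end{lem}
\begin{proof}
Let $\nu_j'=\nu_j-\beta w_j/\|w_j\|$ and $p_0(u)=\max_j(\nu_j')^Tu$. For small $\beta>0$, the function $p_0$ is positive away from the origin. By Lemma~\ref{lem:polygon}, it also equals $(\nu_k')^Tu$ near $w_k$.

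Let $Q_\vartheta$ be the rotation by $\vartheta$. Choose a smooth even function $\psi\ge0$ with small support and $\int\psi(\vartheta)\cos\vartheta\,d\vartheta=1$, so that $\int\psi(\vartheta)Q_\vartheta\,d\vartheta=I$. Define
\[
p(u)=\beta\|u\|+\int\psi(\vartheta)\,p_0(Q_\vartheta u)\,d\vartheta.
\]
This function is convex and positively homogeneous of degree one. It is positive and smooth away from the origin, since the integral is a convolution in the polar angle. Near $w_k$ it equals $\beta\|u\|+(\nu_k')^Tu$, so $p(w_k)=1$ and $\nabla p(w_k)=\nu_k$.

Let $\varphi=p^q/q$. Homogeneity gives the stated values, gradients and regularity. For $u\ne0$,
\[
\nabla^2\varphi=(q-1)p^{q-2}\nabla p\,\nabla p^T+p^{q-1}\nabla^2p.
\]
Because of the term $\beta\|u\|$, the kernel of $\nabla^2p\succeq0$ is spanned by $u$. Since $\nabla p^Tu=p>0$, the sum is positive definite.
\end{proof}

When $q=2$, the Hessian is homogeneous of degree zero, so its eigenvalues are bounded above and away from zero. In that case $\varphi$ is strongly convex with Lipschitz gradient.

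The limiting recursion consists of an exact line search for $\varphi$ along $-P\nabla\varphi(u)$, with step $s$ and gradient difference $y$, followed by
\begin{equation}
P_+=\tfrac12(P+TPT^T),\qquad T=I-\frac{sy^T}{s^Ty}.\label{eq:limit}
\end{equation}

\begin{lem}\label{lem:orbit}
There are matrices $P_k\succ0$ such that $(u_k,P_k)$ follows the limiting recursion and $P_6=\Lambda P_0$, where $\Lambda t^2>1$.
\end{lem}
\begin{proof}
Given $\Gamma_0,\Gamma_1>0$, set
\begin{equation}
\Gamma_{k+2}=\tfrac12\Gamma_k+a_k^2\Gamma_{k+1}.\label{eq:Gamma}
\end{equation}
Let $P_k$ be the matrix for which $v_k$ and $v_{k+1}$ are $P_k$-orthogonal, with squared lengths $\Gamma_k$ and $\Gamma_{k+1}$.

The vector $s=u_{k+1}-u_k$ satisfies $\bar g_{k+1}^Ts=0$ by the definition of $w_k$, and $\bar g_k^Ts<0$ by Lemma~\ref{lem:polygon}. The vector $-P_k\bar g_k$ has the same two properties. In the plane, this makes $s$ a positive multiple of $-P_k\bar g_k$, and it is the exact step.

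With $y=\bar g_{k+1}-\bar g_k$, we have $T^T\bar g_k=T^T\bar g_{k+1}=\bar g_{k+1}$. Hence $T^Tv_{k+1}=v_{k+1}$ and $T^Tv_k=2a_kv_{k+1}$. By (\ref{eq:v}),
\[
v_{k+2}=a_kv_{k+1}-v_k,\qquad T^Tv_{k+2}=-a_kv_{k+1}.
\]
Substituting into (\ref{eq:limit}) gives
\[
v_{k+1}^TP_+v_{k+1}=\Gamma_{k+1},\qquad v_{k+1}^TP_+v_{k+2}=0,\qquad v_{k+2}^TP_+v_{k+2}=\Gamma_{k+2}.
\]
Thus $P_+=P_{k+1}$.

The linear map $(\Gamma_0,\Gamma_1)\mapsto(\Gamma_6,\Gamma_7)$ has positive entries. Choose $(\Gamma_0,\Gamma_1)$ to be its Perron eigenvector, with eigenvalue $\Lambda$, so that $P_6=\Lambda P_0$. Running (\ref{eq:Gamma}) from $(1,0)$ gives
\[
\Gamma_2=\Gamma_3=\tfrac12,\qquad\Gamma_4=\tfrac14+\tfrac12a_2^2,\qquad\Gamma_5=\tfrac12+\tfrac12a_2^2,\qquad\Gamma_6=\tfrac58+\tfrac34a_2^2>3.5.
\]
The Perron eigenvalue is at least this diagonal entry. Since $t^2>0.4$, we obtain $\Lambda t^2>1.4$.
\end{proof}

The last lemma is a standard Lyapunov--Perron argument. It requires no stability of the fixed point.

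\begin{lem}\label{lem:perron}
Let $\mathcal F$ be a $C^1$ map between Euclidean spaces, defined near $(X_*,0)$, with $\mathcal F(X_*,0)=X_*$. Suppose that $\|\eta_j\|=O(\lambda^j)$ with $0<\lambda<1$. Then there is a sequence $(X_j)_{j\ge j_0}$ that converges to $X_*$ and satisfies $X_{j+1}=\mathcal F(X_j,\eta_j)$.
\end{lem}
\begin{proof}
Assume $X_*=0$. Let $J=\partial_X\mathcal F(0,0)$ and $R(X,\eta)=\mathcal F(X,\eta)-JX$. Choose $\varrho\in(\lambda,1)$ different from the modulus of every eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\varrho$. On sequences with the norm $\sup_{j\ge j_0}\varrho^{-j}\|Y_j\|$, define
\[
(\mathcal LY)_j=\sum_{i=j_0}^{j-1}J^{j-1-i}\Pi_-Y_i-\sum_{i\ge j}J^{j-1-i}\Pi_+Y_i,
\]
where negative powers are taken on the range of $\Pi_+$. This operator is bounded independently of $j_0$, and $(\mathcal LY)_{j+1}=J(\mathcal LY)_j+Y_j$.

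Consider the map $(X_j)\mapsto(R(X_j,\eta_j))$ on the unit ball. Its Lipschitz constant tends to zero as $j_0\to\infty$, and its value at zero has norm $O((\lambda/\varrho)^{j_0})$. For large $j_0$, its composition with $\mathcal L$ is therefore a contraction of the unit ball. The fixed point is the required sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

Group the steps of MCQN on (\ref{eq:f}) into cycles of six. During cycle $j$, use the variables
\[
u=r^{6j}\tilde u,\qquad P=\Lambda^j\tilde P,\qquad\alpha=\xi_j\tilde\alpha,\qquad\text{where}\quad\zeta_j=(\Lambda t^2)^{-j},\quad\xi_j=(r^6t)^j\zeta_j.
\]
Both $\xi_j$ and $\zeta_j$ decay geometrically, and $\nabla\varphi(u)=t^j\nabla\varphi(\tilde u)$. Write
\[
\tilde d=-\tilde P\nabla\varphi(\tilde u),\qquad\tilde s=\tilde\alpha\tilde d,\qquad\tilde y=\nabla\varphi(\tilde u+\tilde s)-\nabla\varphi(\tilde u),\qquad w=\tilde\alpha\theta z.
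\]
The step in the last coordinate is $-\xi w$. The exact line search solves
\begin{equation}
2\nabla\varphi(\tilde u+\tilde\alpha\tilde d)^T\tilde d=\zeta\theta z(z-\xi w).\label{eq:ls}
\end{equation}
The quantities $\tilde\rho=(r^6t)^{-j}\rho$ and $\tilde h=\xi(1+h)$ are
\[
\tilde\rho=2\tilde s^T\tilde y+\xi\zeta w^2,\qquad\tilde h=\xi+\frac{2\tilde y^T\tilde P\tilde y+\xi^2\zeta\theta w^2}{\tilde\rho}.
\]
Expand (\ref{eq:bfgs}) as $\hat H=H-(sy^TH+Hys^T)/\rho+(1+h)ss^T/\rho$ and keep the diagonal blocks. One step of MCQN becomes
\begin{align*}
\tilde u_+&=\tilde u+\tilde s,&\tilde P_+&=\tilde P+\frac{\tilde h\,\tilde s\tilde s^T-\tilde s\tilde y^T\tilde P-\tilde P\tilde y\tilde s^T}{\tilde\rho},\\
z_+&=z-\xi w,&\theta_+&=\theta+\frac{\zeta w^2(\tilde h-2\xi\theta)}{\tilde\rho}.
\end{align*}
At $\xi=\zeta=0$, these equations fix $(z,\theta)$ and reduce to the limiting recursion (\ref{eq:limit}).

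Along the orbit of Lemma~\ref{lem:orbit}, we have $u_k\ne0$ and $\tilde\rho>0$. The derivative of (\ref{eq:ls}) in $\tilde\alpha$ is $2\tilde d^T\nabla^2\varphi(u_{k+1})\tilde d>0$. By the implicit function theorem, each step is a smooth function of $(\tilde u,\tilde P,z,\theta,\xi,\zeta)$ near this orbit. Strict convexity ensures that the local solution of (\ref{eq:ls}) is the exact step.

Let $\mathcal F(X,(\xi,\zeta))$ apply six steps to $X=(\tilde u,\tilde P,z,\theta)$, and then divide $\tilde u$ by $r^6$ and $\tilde P$ by $\Lambda$. By Lemma~\ref{lem:orbit}, $X_*=(u_0,P_0,1,1)$ is a fixed point of $\mathcal F(\cdot,0)$. Apply Lemma~\ref{lem:perron} with $\eta_j=(\xi_j,\zeta_j)$ and undo the scaling. This gives a true run of MCQN, starting at cycle $j_0$, in which $u=u'\to0$ and $z\to1$. The gradient of $f$ at the limit is $(0,0,0,0,1)$.

An exact step satisfies the second Wolfe condition for every $c_2$. For the first, note that $r^q<t^{1/6}<0.93$ and $a_ka_{k+1}\ge\tau$. Using (\ref{eq:g}),
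\begin{align*}
\varphi(u_k)-\varphi(u_{k+1})&>0.07\,r^{qk}/q,\\
-\bar g_k^T(u_{k+1}-u_k)&=r^{qk}\Big(1-\frac{r^q}{2}+\frac{r^{2q}}{4a_ka_{k+1}}\Big)\le51\,r^{qk}.
\end{align*}
The ratio of these quantities has period six and exceeds $10^{-3}/q$. In the true run, the coordinate $z$ contributes a fraction $O(\zeta_j)$ to each of them. The true ratios therefore also exceed $10^{-3}/q$ after increasing $j_0$.

Finally, MCQN and the line search conditions are invariant under block diagonal linear changes of variables. One such change turns the initial matrix into $I$.\hfill$\square$

\section{Global superlinear convergence}\label{app:pos}

Assumption~\ref{ass} is in force unless stated otherwise.

\subsection{Preliminaries}

Part (a) of the next lemma bounds individual eigenvalues by the potential, with no dependence on $n$. Zhang, Fattahi and Sojoudi~\cite{zfs} use a bound of this kind, for $\tr X-\log\det X-n$, to control the conditioning of max-det completion.

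\begin{lem}\label{lem:pot}
Let $G,H\succ0$, and let $e^{-\varepsilon}G\preceq G'\preceq e^{\varepsilon}G$.
\begin{enumerate}
\item[(a)] $\Phi(H;G)\ge0$, and every eigenvalue $\lambda$ of $GH$ satisfies $|\log\lambda|\le2\Phi(H;G)+1$.
\item[(b)] If $N<\infty$, then $\Phi(H;G')\le\Phi(H;G)+(N+2n)\varepsilon$.
\item[(c)] If $N=\infty$, then $n+\Phi(H;G')\le e^{3\varepsilon}(n+\Phi(H;G))$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $\Phi=\Phi(H;G)$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $GH$.

(a) Apply concavity of the logarithm to $(1+\lambda_i)/2$ with weight $2$, to each other $\lambda_j$ with weight $1$, and to the number $1$ with weight $N-1$. This gives $\Phi\ge\chi_2(\lambda_i)\ge0$. Now use (\ref{eq:chi}) and $2\sqrt\Phi\le\Phi+1$.

(b) The quantity $N+\tr GH$ grows by a factor of at most $e^\varepsilon$, and $\log\det GH$ drops by at most $n\varepsilon$.

(c) The inequality $\lambda-1-\log\lambda\ge\lambda/2-\log2$ gives $\tr GH+n\le3(n+\Phi)$. The potential increases by at most $(e^\varepsilon-1)(\tr GH+n)$, and $1+3(e^\varepsilon-1)\le e^{3\varepsilon}$.
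\end{proof}

Let $I_k=\{x_k+ts_k:0\le t\le2/(1-c_2)\}$, where we take $c_2=0$ for an exact search. We measure the variation of the Hessian on this segment by
\[
\varepsilon_k=\frac1\mu\max_{x,x'\in I_k}\|\nabla^2f(x)-\nabla^2f(x')\|.
\]
Comparing $G_k$ and $G_{k+1}$ with $\nabla^2f(x_{k+1})$ gives $\|G_{k+1}-G_k\|\le\mu(\varepsilon_k+\varepsilon_{k+1})$. Hence
\begin{equation}
e^{-\varepsilon_k-\varepsilon_{k+1}}G_k\preceq G_{k+1}\preceq e^{\varepsilon_k+\varepsilon_{k+1}}G_k.\label{eq:drift}
\end{equation}

\begin{lem}\label{lem:ls}
\begin{enumerate}
\item[(a)] An exact or Wolfe step satisfies $\mu\|s_k\|^2\le C(\Delta_k-\Delta_{k+1})$.
\item[(b)] A Wolfe step satisfies $|\omega_k-1|\le\max\{c_2,1-2c_1\}+2\varepsilon_k$.
\item[(c)] An exact or unit-first step along $-H_kg_k$ satisfies $(\omega_k-1)^2\le C(\ell_k+\varepsilon_k)e^{4\varepsilon_k}$.
\end{enumerate}
\end{lem}
\begin{proof}
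We drop the index $k$ where possible.

(a) For an exact step, strong convexity at $x_{k+1}$ gives $\mu\|s\|^2/2\le\Delta_k-\Delta_{k+1}$. For a Wolfe step, strong convexity at $x_k$ gives $\mu\|s\|^2/2\le-g^Ts\le(\Delta_k-\Delta_{k+1})/c_1$.

(b) The second Wolfe condition says that $\omega\ge1-c_2$. Let $\beta\ge\mu\|s\|^2$ be the minimum of $s^T\nabla^2f(x)s$ over $I_k$. Then $\rho\le(1+\varepsilon)\beta$. Taylor's formula and the first Wolfe condition give $\beta/2\le(1-c_1)(-g^Ts)$. Thus $\omega\le2(1-c_1)(1+\varepsilon)$.

(c) An exact step has $\omega=1$. For a unit-first step, fix a small $\eta\in(0,1)$ depending on $c_1$ and $c_2$. If $\ell+\varepsilon>\eta$, the claim follows from (b), since $(1+2\varepsilon)^2\le e^{4\varepsilon}$.

Otherwise, (\ref{eq:loss}) and (\ref{eq:chi}) give
\[
|\log b|\le\log(bh)+|\log h|\le\ell+2\sqrt\ell\le3\sqrt\ell,
\]
so $b\ge1/2$ for small $\eta$. From $b=\alpha^2\gamma/\rho$ and $\omega=\rho/(\alpha\gamma)$, we obtain $\alpha=b\omega\ge(1-c_2)/2$. The segment from $x_k$ to $x_k+d$ therefore lies in $I_k$. On this segment, $d^T\nabla^2f(x)d$ is within a factor $1\pm\varepsilon$ of $d^TGd=\gamma/b$. For small $\eta$, it follows that
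\[
|d^T\nabla^2f(x)d-\gamma|\le\min\{c_2,1-2c_1\}\,\gamma.
\]
Since $g^Td=-\gamma$, integration gives $f(x_k+d)\le f(x_k)-c_1\gamma$ and $|\nabla f(x_k+d)^Td|\le c_2\gamma$. Hence $\alpha=1$, so $\omega=1/b$ and $(\omega-1)^2\le C\ell$.
\end{proof}

Put $\Phi_k=\Phi(H_k;G_k)$, and define
\[
W_k=1+\log\kappa+\Phi_0+\Phi_k+\sum_{j<k}(\ell_j+\varepsilon_j),\qquad S_k=\sum_{j\le k}\varepsilon_j.
\]
As in~\cite{rn}, the arithmetic-geometric mean inequality turns a bound on the total loss into a rate.

\begin{lem}\label{lem:master}
For every $N\in[2,\infty]$ and $k\ge1$,
\begin{equation}
\frac{\Delta_k}{\Delta_0}\le\exp\big(2W_k+4\sqrt{kW_k}\big)\prod_{j<k}\big(\ell_j+(\omega_j-1)^2\big).\label{eq:product}
\end{equation}
With an exact or unit-first line search,
\begin{equation}
\Delta_k\le(CW_k/k)^k\Delta_0.\label{eq:master}
\end{equation}
\end{lem}
\begin{proof}
Lemma~\ref{lem:pot}(a) gives $H_k\succeq e^{-2\Phi_k-1}I/L$ and $H_0\preceq e^{2\Phi_0+1}I/\mu$. Combining these with $2\mu\Delta_k\le\|g_k\|^2$ and $\|g_0\|^2\le2L\Delta_0$ yields
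\[
\frac{\Delta_k}{\Delta_0}\le\kappa^2e^{2\Phi_0+2\Phi_k+2}\,\frac{\gamma_k}{\gamma_0}.
\]
Multiply (\ref{eq:step}) over $j<k$, and use $\sum_{j<k}\sqrt{\ell_j}\le\sqrt{kW_k}$. This proves (\ref{eq:product}).

By Lemma~\ref{lem:ls}(c) and the arithmetic-geometric mean inequality, the product in (\ref{eq:product}) is at most $e^{4W_k}(CW_k/k)^k$. If $W_k\le k$, the exponential factors together are at most $e^{10k}$, and (\ref{eq:master}) follows. If $W_k>k$, it follows from $\Delta_k\le\Delta_0$.
\end{proof}

When the Hessian is $M$-Lipschitz, we have $\varepsilon_k\le CM\|s_k\|/\mu$. Lemma~\ref{lem:ls}(a) then gives $\varepsilon_k^2\le CD^2(\Delta_k-\Delta_{k+1})/\Delta_0$. Consequently,
\begin{equation}
\varepsilon_k\le CD\sqrt{\Delta_k/\Delta_0},\qquad S_k\le CD\sqrt{k+1}.\label{eq:eps}
\end{equation}
When $H_0=I/L$, the eigenvalues of $G_0H_0$ lie in $[1/\kappa,1]$, so $\Phi_0\le n\log\kappa$.

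\subsection{Proofs of the convergence results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:identity}, Lemma~\ref{lem:pot}(b) and (\ref{eq:drift}) give
\[
\Phi_{k+1}\le\Phi_k-\ell_k+(N+2n)(\varepsilon_k+\varepsilon_{k+1}).
\]
Summing over the iterations, we obtain
\begin{equation}
W_k\le1+\log\kappa+2\Phi_0+5(N+n)S_k.\label{eq:W}
\end{equation}
The iterates stay in a compact level set, and $s_k\to0$ by Lemma~\ref{lem:ls}(a). The Hessian is uniformly continuous on bounded sets, so $\varepsilon_k\to0$ and $W_k=o(k)$. Part 2 now follows from (\ref{eq:master}). For part 1, inequality (\ref{eq:product}) gives
\[
\Big(\frac{\Delta_k}{\Delta_0}\Big)^{1/k}\le e^{o(1)}\Big(\frac{W_k}{k}+\frac1k\sum_{j<k}(\omega_j-1)^2\Big),
\]
and we apply Lemma~\ref{lem:ls}(b).

For part 3, note that $K\ge1$ and $(N+n)D\le\sqrt K$. By (\ref{eq:eps}) and (\ref{eq:W}),
\[
W_k\le3K+C\sqrt{K(k+1)}.
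\]
By (\ref{eq:master}), there is thus an integer $k_0\le CK$ such that $\Delta_k\le4^{-k}\Delta_0$ for all $k\ge k_0$. Use the second bound in (\ref{eq:eps}) up to $k_0$ and the first bound afterwards. For every $k$, this gives
\[
S_k\le CD\big(\sqrt{k_0+1}+2\big)\le CD\sqrt K.
\]
Hence $W_k\le CK$ by (\ref{eq:W}). A second application of (\ref{eq:master}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
Let $K_0=n\log(2\kappa)$ and $V_k=n+\Phi_k+\sum_{j<k}\ell_j$. Lemma~\ref{lem:identity}, Lemma~\ref{lem:pot}(c) and (\ref{eq:drift}) give $V_{k+1}\le e^{3(\varepsilon_k+\varepsilon_{k+1})}V_k$, so $V_k\le e^{6S_k}V_0$. Thus $S_k\le1$ implies $W_k\le CK_0$. By (\ref{eq:master}), it suffices to show that $S_k\le1$ for all $k$.

We use induction. For small $c$, we have $S_0\le CD\le1$. By (\ref{eq:master}), there is an integer $k_0\le CK_0$, independent of $D$, such that $\Delta_j\le4^{-j}\Delta_0$ whenever $j\ge k_0$ and $S_j\le1$. For such $j$, (\ref{eq:eps}) and $\Delta_{j+1}\le\Delta_j$ give $\varepsilon_{j+1}\le CD2^{-j}$. Therefore $S_k\le1$ implies
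\[
S_{k+1}\le CD\big(\sqrt{k_0+1}+2\big)\le CD\sqrt{K_0},
\]
which is at most $1$ when $c$ is small enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
For the first two claims we drop Assumption~\ref{ass}. Under the hypotheses of (G1) or (G2), the initial level set is compact and convex, and $\nabla f$ is $L$-Lipschitz on it for some $L$. A Wolfe gradient step has $\alpha_k\ge(1-c_2)/L$, and an exact gradient step is at least as good as the step $1/L$. Each gradient step therefore decreases $f$ by at least $c\|g_k\|^2/L$, and the other steps do not increase it. Thus $g_{2k}\to0$, which gives (G1) by convexity. Under strong convexity, $\|g_k\|^2\ge2\mu\Delta_k$ gives (G2).

For (G3), observe that Lemma~\ref{lem:identity} and Lemma~\ref{lem:ls}(a,b) hold for every descent direction. So do (\ref{eq:eps}) and (\ref{eq:W}). By Lemma~\ref{lem:step}, inequality (\ref{eq:product}) remains valid if the factor of each gradient step is replaced by $4+(\omega_j-1)^2\le5e^{4\varepsilon_j}$. Applying the argument of Lemma~\ref{lem:master} to the $k$ other factors gives
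\[
\Delta_{2k}\le(CW_{2k}/k)^k\Delta_0.
\]
As in the proof of Theorem~\ref{thm:main}, this first yields $\Delta_{2k}\le16^{-k}\Delta_0$ for $k\ge CK$. Then (\ref{eq:eps}) gives $S_k\le CD\sqrt K$, and (\ref{eq:W}) gives $W_{2k}\le CK$ for all $k$.
\end{proof}

\end{document}
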